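# Robust optimization without a Slater condition: a zero–one law and sharp confidence thresholds for consistency

Claude

*Autonomous unpublished manuscript*

Werner proved that, under Slater and uniqueness conditions, the robust counterpart over shrinking confidence sets estimates the solution of a convex program consistently. He also showed that it can fail without a Slater point. We ask whether some other estimator can then be both consistent and feasible for the true constraints. We answer this for convex programs with compact decision and parameter sets and a robustly feasible point, under i.i.d. sampling from an identifiable model that is continuous in total variation.

For programs with unique solutions there is a zero–one law. Suppose some estimator is, at each parameter, consistent and feasible with probability asymptotically bounded away from zero. Then a robust counterpart over trimmed confidence sets is strongly consistent and almost surely eventually feasible. This happens exactly when the solution map is countably piecewise continuous and a Slater-type condition holds relative to countably many affine subspaces.

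For feasibility guarantees that are uniform in the parameter, we determine the best confidence level compatible with consistency. With a $p$-dimensional decision set, if any estimator of level above $1-1/p$ is consistent at a parameter, then so is the ordinary robust estimator. At interior parameters under convex uncertainty, any level above $1/2$ suffices. Both thresholds are sharp. The results are applied to benchmark constraints in portfolio optimization.

*Key words:* robust optimization; consistency; Slater condition; portfolio optimization

*MSC2000 Subject Classification:* Primary: 90C25, 90C31; Secondary: 62F12, 52A35, 62P05

*OR/MS subject classification:* Primary: programming, nonlinear; Secondary: statistics, estimation

## 1. Motivation and introduction.

When the constraints of an optimization problem depend on an estimated parameter, the implemented decision should meet two requirements:

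- (i) *consistency*: it approaches the true optimal solution as the sample grows,
- (ii) *feasibility*: it satisfies the true constraints exactly, with high probability.

The robust counterpart of Ben-Tal and Nemirovski [3], taken over a confidence set, is designed for (ii). Werner [20, Theorem 3.3] showed that it also achieves (i) under Slater and uniqueness conditions. His Example 2.2 has no Slater point at one parameter, and there the robust solutions converge to a wrong limit. This leaves open whether robustification is at fault or whether no procedure at all could meet (i) and (ii).

Three lines of earlier work are close to this question. Werner [21] and Chan and Mar [8] quantify the stability of the robust counterpart, again under regularity assumptions. Van Parys, Mohajerin Esfahani and Kuhn [18], Sutter, Van Parys and Kuhn [16], and Bennouna and Van Parys [4] prove statistical optimality of distributionally robust cost estimates. In those results the admissible decisions are known and the error probabilities decay with the sample size. Finally, estimated constraints are studied in econometrics. Chernozhukov, Hong and Tamer [9] and Voronin [19] obtain consistency without a Slater point by relaxing or penalizing the constraints, which does not ensure (ii). Closest to us, Sun [15] gives sufficient conditions under which no rule for budget-constrained treatment choice is both asymptotically optimal and uniformly asymptotically feasible.

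We know of no earlier necessary and sufficient condition for (i) and (ii) to be compatible in convex programs. Under the assumptions of Sections 1.2 and 1.4, we prove the following.

- If solutions are unique, pointwise feasibility of consistent estimators obeys a zero–one law. A geometric condition decides which case occurs, and in the good case a robust counterpart succeeds (Theorem 3.1). For semialgebraic problems the condition takes a finite form (Theorem 3.2).
- The best uniform confidence level of a consistent estimator is given by a deterministic formula that does not involve the sampling model (Theorem 4.2).
- Either the ordinary robust estimator is consistent at a given parameter, or no estimator consistent there has level above $1-1/p$, where $p$ is the dimension of the decision set. At interior parameters under convex uncertainty, the level is then also at most $1/2$ (Corollary 4.1). Both bounds are attained. Theorem 4.3 gives finite-sample versions.

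The competing estimators are arbitrary and may be randomized. Several tools are borrowed. Comparing nearby parameters in total variation goes back at least to Bahadur and Savage [2]. The use of countable closed covers, and of the first member compatible with the data, comes from the theory of consistent tests, see Cover [10], Dembo and Peres [11] and Boeken et al. [6]. The reduction to $p$ constraints by Helly's theorem is due to Levin [13], see also Calafiore and Campi [7].

The remainder of this section fixes the framework. Section 2 treats the robust counterpart, Section 3 pointwise guarantees and Section 4 uniform guarantees. Section 5 contains the application to portfolios, and Section 6 concludes.

### 1.1 Setup.

As in [20], we consider

$$\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad g(x,u)\in -K,\tag{$P_u$}$$

with feasible set $\Phi(u)$, optimal value $f^*(u)$ and solution set $\mathcal S(u)$. The parameter ranges over $\bar U\subset\mathbb R^d$. Vector norms are Euclidean, and $B_r(u):=\{v\in\bar U\mid\|v-u\|\le r\}$. A *flat* is a non-empty affine subspace.

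### 1.2 Basic assumptions.

Throughout, $X\subset\mathbb R^n$ is convex and compact of dimension $p\ge1$, the set $\bar U$ is non-empty and compact, and $K$ is a closed convex cone with non-empty interior. The functions $f$ and $g$ are continuous on $X\times\bar U$, and respectively convex and $K$-convex in $x$. As in [20, Section 2.1], some point $x_0$ belongs to $\Phi(u)$ for all $u\in\bar U$.

Two further assumptions are used only where stated. *Convex uncertainty* means that $\bar U$ is convex and $g(x,\cdot)$ is $K$-convex for each $x\in X$. This includes affine dependence on $u$. The uniqueness assumption is

$$\mathcal S(u)=\{x^*(u)\}\quad\text{for all }u\in\bar U.\tag{SA}$$

We never assume the existence of a *Slater point*, that is, of an $x\in X$ with $g(x,u)\in\operatorname{int}(-K)$.

### 1.3 Basic properties.

The graph of $\Phi$ is compact. A subsequence argument therefore shows that for all $u$ and $\varepsilon>0$ there is $\delta>0$ such that

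$$v\in B_\delta(u),\quad x\in\Phi(v),\quad f(x,u)\le f^*(u)+\delta\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal S(u))\le\varepsilon.\tag{1.1}$$

We write $\omega(r):=\max\{|f(x,v)-f(x,w)|\mid x\in X,\ \|v-w\|\le r\}$, which tends to zero with $r$.

**REMARK 1.1** Every mapping $\Phi$ with compact graph and non-empty convex values in $X$ arises from an admissible constraint. Enumerate the open half-spaces $\{a_k^\top x<b_k\}$ with rational data. The parameters $u$ for which $\Phi(u)$ lies in the $k$-th half-space form a relatively open set. Let $\phi_k:\bar U\to[0,1]$ be continuous and positive exactly on that set. Then take $K=\mathbb R_+$ and

$$g(x,u)=\sum_k2^{-k}\phi_k(u)\frac{(a_k^\top x-b_k)^+}{1+\|a_k\|+|b_k|}.$$

### 1.4 Statistical assumptions.

Under $\mathbf P_u$, the observations $Z_1,Z_2,\dots$ are i.i.d. with law $Q_u$ on a Euclidean space. Throughout, $u\mapsto Q_u$ is injective and continuous for the total variation distance $\|Q-Q'\|:=\sup_A|Q(A)-Q'(A)|$.

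An *estimator* is a sequence of $X$-valued measurable functions $\hat x_N$ of $Z_1,\dots,Z_N$ and an independent uniform random variable. Let $\nu_{N,u}$ be the law of $\hat x_N$ under $\mathbf P_u$. Then

$$\|\nu_{N,u}-\nu_{N,v}\|\le\|Q_u^{\otimes N}-Q_v^{\otimes N}\|\le N\|Q_u-Q_v\|.\tag{1.2}$$

The estimator is *(strongly) consistent at $u$* if $\operatorname{dist}(\hat x_N,\mathcal S(u))\to0$ in $\mathbf P_u$-probability (almost surely). If no parameter is named, this is required at every $u\in\bar U$.

**LEMMA 1.1** *There are numbers $r_N\to0$ and $\bar U$-valued statistics $\hat u_N$, each with finitely many values, such that $\mathbf P_u[\|\hat u_N-u\|\ge r_N]\le N^{-2}$ for all $u$ and $N$.*

PROOF. Enumerate the rational boxes $A_k$ of the sample space and put $\rho(Q,Q'):=\sup_kk^{-1}|Q(A_k)-Q'(A_k)|$. This is a metric dominated by total variation. Let $\hat Q_N$ be the empirical measure and $\varepsilon_N:=\sqrt{3\log(2N)/(2N)}\ge1/N$. Hoeffding's inequality, applied for $k\le N$, gives

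$$\mathbf P_u[\rho(\hat Q_N,Q_u)>\varepsilon_N]\le2Ne^{-2N\varepsilon_N^2}\le N^{-2}.$$

Let $Q_{\hat u_N}$ be a point nearest to $\hat Q_N$ in a fixed finite $\varepsilon_N$-net of $(\{Q_v\mid v\in\bar U\},\rho)$. Outside the above event, $\rho(Q_{\hat u_N},Q_u)\le3\varepsilon_N$. Hence we may take $r_N:=1/N+\max\{\|v-w\|\mid\rho(Q_v,Q_w)\le3\varepsilon_N\}$, which tends to zero by compactness and injectivity. □

We fix the confidence balls $\hat U_N:=B_{r_N}(\hat u_N)$ and the events $\Omega_N(u):=\{\|\hat u_N-u\|<r_N\}$. On $\Omega_N(u)$, the set $\hat U_N$ is a neighborhood of $u$ in $\bar U$ and is contained in $B_{2r_N}(u)$. By the Borel–Cantelli lemma, $\mathbf P_u$-almost surely $\Omega_N(u)$ occurs for all large $N$.

## 2. Robust optimization.

For non-empty compact $U\subset\bar U$, the robust counterpart is

$$\min_{x\in\Phi(U)}\ \max_{v\in U}f(x,v),\qquad\Phi(U):=\bigcap_{v\in U}\Phi(v).\tag{$RC_U$}$$

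Its solution set $\mathcal S(U)$ is non-empty, as $x_0\in\Phi(U)$. Following [20], an estimator $\hat x_N\in\mathcal S(U_N)$ with data-dependent sets $U_N$ is a *robustified plug-in estimator*. The sets are *(strongly) consistent* for $u$ if $U_N\to\{u\}$ in Hausdorff distance, in probability (almost surely). For $U_N=\hat U_N$ we speak of the *ordinary robust estimator*. Whenever $U_N$ has finitely many values, we fix one solution for each value, which ensures measurability.

### 2.1 The price of robustness.

**DEFINITION 2.1** *For compact $E\subset\bar U$ and $u\in E$ let*

$$\pi_E(u,r):=\min\{f(x,u)\mid x\in\Phi(E\cap B_r(u))\}-f^*(u),\qquad\pi_E(u):=\lim_{r\downarrow0}\pi_E(u,r).$$

*We omit the index if $E=\bar U$. The compact set $E$ is called regular if $\pi_E(u)=0$ for all $u\in E$.*

The price $\pi_E(u,r)$ is non-negative and non-decreasing in both $r$ and $E$.

**LEMMA 2.1** *Let $u\in E$, and let $U\subset B_r(u)$ be non-empty and compact with $\Phi(U)\supset\Phi(E\cap B_r(u))$. Then every $x\in\mathcal S(U)$ satisfies*

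$$f(x,u)\le f^*(u)+\pi_E(u,r)+2\omega(r).$$

*If $\pi_E(u)=0$, then $\operatorname{dist}(x,\mathcal S(u))\to0$ as $r\to0$, uniformly in such $U$ and $x$.*

PROOF. Let $y$ attain the minimum in $\pi_E(u,r)$. As $y\in\Phi(U)$,

$$f(x,u)\le\max_{v\in U}f(x,v)+\omega(r)\le\max_{v\in U}f(y,v)+\omega(r)\le f(y,u)+2\omega(r).$$

The second claim follows from (1.1). □

**PROPOSITION 2.1** *For $u\in\bar U$ the following are equivalent:*

- *(i) $\pi(u)=0$.*
- *(ii) Every robustified plug-in estimator whose uncertainty sets are (strongly) consistent for $u$ is (strongly) consistent at $u$.*
- *(iii) The ordinary robust estimator is consistent at $u$.*

PROOF. Lemma 2.1 with $E=\bar U$ shows that (i) implies (ii), and (iii) is a special case of (ii). On $\Omega_N(u)$, the ordinary robust estimator is feasible on a neighborhood of $u$, so $f(\hat x_N,u)\ge f^*(u)+\pi(u)$. Hence (iii) implies (i). □

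If $(P_u)$ has a Slater point, then $\pi(u)=0$. Indeed, proper convex combinations of a solution and a Slater point are Slater points, and so remain feasible near $u$.

### 2.2 Trimmed confidence sets.

Suppose that $\bar U$ is the union of compact sets $E_1,E_2,\dots$. We trim the confidence ball by setting

$$U_N:=E_{k_N}\cap\hat U_N,\qquad k_N:=\min\{k\mid E_k\cap\hat U_N\ne\emptyset\}.\tag{2.1}$$

**PROPOSITION 2.2** *Let all $E_k$ be regular.*

- *(i) For every $u$, the following hold $\mathbf P_u$-almost surely: $u\in U_N$ for all large $N$, $U_N\to\{u\}$, and $\max_{x\in\mathcal S(U_N)}\operatorname{dist}(x,\mathcal S(u))\to0$. Under convex uncertainty, the same holds for $\operatorname{conv}U_N$.*
- *(ii) For every non-empty compact $E\subset\bar U$, the function $\pi_E$ vanishes on a dense, relatively open subset of $E$.*

PROOF. (i) Let $k$ be the first index with $u\in E_k$. The closed set $E_1\cup\dots\cup E_{k-1}$ misses a neighborhood of $u$. So, almost surely for large $N$, we have $k_N=k$ and $u\in U_N\subset E_k\cap B_{2r_N}(u)$. Now apply Lemma 2.1. Under convex uncertainty $\Phi(\operatorname{conv}U_N)=\Phi(U_N)$, and the lemma applies again.

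(ii) By Baire's theorem, the interiors of the sets $E\cap E_k$ relative to $E$ have dense union in $E$. At a point $u$ of such an interior, $E\cap B_r(u)\subset E_k$ for small $r$. Hence $\pi_E(u)\le\pi_{E_k}(u)=0$. □

## 3. Consistency and pointwise feasibility.

In this section (SA) is assumed.

### 3.1 A relative Slater condition.

**DEFINITION 3.1** *A flat $L$ is a Slater flat for $u$ if $x^*(u)\in L$ and $\Phi(u)\cap L$ has non-empty interior relative to $L$. We consider two conditions:*

- *(RS) Some countable family of flats contains a Slater flat for every $u\in\bar U$.*
- *(PC) $\bar U$ is a countable union of closed sets, to each of which $x^*$ restricts continuously.*

The point $\{x^*(u)\}$ is always a Slater flat for $u$, so the content of (RS) is countability. If every $(P_u)$ has a Slater point, as in [20], then the single flat $\operatorname{aff}X$ and the single closed set $\bar U$ suffice.

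The necessity of (RS) rests on a qualitative form of the weak $\varepsilon$-net theorem of Alon et al. [1]. We include a direct proof.

**LEMMA 3.1** *For every Borel probability measure $\nu$ on $\mathbb R^n$ there is a countable set $D$ that meets every closed convex set of positive $\nu$-measure.*

PROOF. Put $Y_{-1}:=\emptyset$. For $k=0,\dots,n$, let $\mathcal M_k$ consist of the $k$-dimensional flats $L$ with $\nu(L\setminus Y_{k-1})>0$, and let $Y_k$ be the union of $Y_{k-1}$ and these flats.

By construction, every flat of dimension below $k$ is null outside $Y_{k-1}$. Two distinct members of $\mathcal M_k$ are disjoint or meet in such a flat. The sets $L\setminus Y_{k-1}$, $L\in\mathcal M_k$, thus have positive measure and pairwise null intersections. Inductively, $\mathcal M_k$ is countable and $Y_k$ is Borel. Let $D$ be the union of countable dense subsets of all these flats.

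Let $C$ be closed and convex with $\nu(C)>0$. Choose a flat $L$ of least dimension $k$ with $\nu(C\cap L)>0$. Minimality gives $\nu(C\cap Y_{k-1})=0$, so $L\in\mathcal M_k$. It also gives $\operatorname{aff}(C\cap L)=L$. Hence $C\cap L$ has interior points relative to $L$ and meets $D$. □

**PROPOSITION 3.1** *For every estimator there is a countable family of flats that contains a Slater flat for each $u$ satisfying*

$$\forall\varepsilon>0\ \exists N:\quad\mathbf P_u[\hat x_N\in\Phi(u),\ \|\hat x_N-x^*(u)\|\le\varepsilon]>0.\tag{3.1}$$

PROOF. Let $(v_j)$ be dense in $\bar U$ and put $\nu:=\sum_{j,N\ge1}2^{-j-N}\nu_{N,v_j}$. By (1.2), every $\nu$-null set is $\nu_{N,u}$-null for all $N$ and $u$. Take $D$ from Lemma 3.1, and consider the affine hulls of the non-empty finite subsets of $D$.

If $u$ satisfies (3.1), then $\Phi(u)$ intersected with any closed ball around $x^*(u)$ has positive $\nu$-measure and so meets $D$. The flat $L:=\operatorname{aff}(D\cap\Phi(u))$ is closed and therefore contains $x^*(u)$. It is spanned by finitely many points of $D\cap\Phi(u)$, so it belongs to the family. The convex hull of these points lies in $\Phi(u)$ and has interior points relative to $L$. □

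### 3.2 The zero–one law.

**THEOREM 3.1** *Under the assumptions of Sections 1.2 and 1.4 and (SA), the following are equivalent:*

- *(i) Some consistent estimator satisfies $\liminf_N\mathbf P_u[\hat x_N\in\Phi(u)]>0$ for every $u\in\bar U$.*
- *(ii) Conditions (RS) and (PC) hold.*
- *(iii) $\bar U$ is a countable union of regular sets.*
- *(iv) Some robustified plug-in estimator with compact, strongly consistent uncertainty sets is strongly consistent and satisfies $\mathbf P_u[\hat x_N\in\Phi(u)\text{ for all large }N]=1$ for every $u\in\bar U$.*

*Under convex uncertainty, the uncertainty sets in (iv) can be chosen convex.*

PROOF. (i) ⇒ (ii). Statement (i) gives (3.1) at every $u$, so (RS) follows from Proposition 3.1.

For (PC), note first that $u\mapsto\nu_{N,u}(\Phi(u))$ is upper semicontinuous. Indeed, if $u_j\to u$, any point lying in infinitely many $\Phi(u_j)$ lies in $\Phi(u)$. So (1.2) and Fatou's lemma give

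$$\limsup_j\nu_{N,u_j}(\Phi(u_j))=\limsup_j\nu_{N,u}(\Phi(u_j))\le\nu_{N,u}(\Phi(u)).\tag{3.2}$$

The sets $A_k:=\{u\mid\nu_{N,u}(\Phi(u))\ge1/k\text{ for all }N\ge k\}$ are thus closed, and they cover $\bar U$.

Let $u_j\to u$ in $A_k$ and $\varepsilon>0$. By consistency, fix $N\ge k$ with $\mathbf P_u[\|\hat x_N-x^*(u)\|>\varepsilon]<1/(2k)$. By (1.2), $\nu_{N,u}(\Phi(u_j))>1/(2k)$ for large $j$. Hence $\Phi(u_j)$ contains a point within $\varepsilon$ of $x^*(u)$. As $\varepsilon$ is arbitrary, $\limsup_jf^*(u_j)\le f^*(u)$. Now (1.1) yields $x^*(u_j)\to x^*(u)$.

(ii) ⇒ (iii). Take a closed set $A$ from (PC), a flat $L$ from (RS), a point $c$ from a fixed countable dense subset of $L$, and a rational $\rho>0$. Put

$$W:=\{y\in L\mid\|y-c\|\le\rho\},\qquad E:=\{u\in A\mid x^*(u)\in L,\ W\subset\Phi(u)\}.$$

These countably many sets $E$ are compact and cover $\bar U$. Fix $u\in E$ and $0<t<1$. All $v\in E$ near $u$ satisfy $\|x^*(v)-x^*(u)\|\le t\rho$. For such $v$,

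$$(1-t)x^*(u)+tc=(1-t)x^*(v)+t\Big(c+\frac{1-t}{t}\big(x^*(u)-x^*(v)\big)\Big)\in\Phi(v),$$

because the point in large parentheses lies in $W$. Thus $\pi_E(u)\le f((1-t)x^*(u)+tc,u)-f^*(u)$. Letting $t\to0$ shows that $E$ is regular.

Finally, (iii) ⇒ (iv) and the last claim follow from Proposition 2.2(i), and (iv) ⇒ (i) is immediate. □

If the problem is well-posed in the sense of [20], then $x^*$ is continuous and the alternative is stronger.

**COROLLARY 3.1** *Let $x^*$ be continuous. If (RS) holds, so does Theorem 3.1(iv). If (RS) fails, then for every estimator there are $u$ and $\varepsilon>0$ with*

$$\mathbf P_u[\hat x_N\in\Phi(u),\ \|\hat x_N-x^*(u)\|\le\varepsilon]=0\quad\text{for all }N.$$

PROOF. Combine Theorem 3.1 and Proposition 3.1. □

### 3.3 Semialgebraic problems.

Define $E^0:=\bar U$ and $E^{j+1}:=\operatorname{cl}\{u\in E^j\mid\pi_{E^j}(u)>0\}$.

**THEOREM 3.2** *In the setting of Theorem 3.1, let $X,\bar U,K,f,g$ be semialgebraic. Then (i)–(iv) are also equivalent to each of the following:*

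- *(v) $E^{d+1}=\emptyset$.*
- *(vi) Some finite family of flats contains a Slater flat for every $u\in\bar U$.*

PROOF. We use four standard facts, see [5, 17]. First-order formulas in semialgebraic sets define semialgebraic sets. Semialgebraic sets have finitely many connected components. Non-empty semialgebraic sets satisfy $\dim(\operatorname{cl}T\setminus T)<\dim T$. The domain of a semialgebraic map splits into finitely many $\sigma$-compact cells, on each of which the map is continuous.

(iii) ⇒ (v). All $E^j$ are semialgebraic. If $E^j\ne\emptyset$, then $E^j\setminus E^{j+1}$ is dense in $E^j$ by Proposition 2.2(ii). Hence $\dim E^{j+1}<\dim E^j$.

(v) ⇒ (vi). The sets $T_j:=E^j\setminus E^{j+1}$, $0\le j\le d$, cover $\bar U$. For $u\in T_j$ put

$$\Psi(u):=\bigcup_{r>0}\Phi(E^j\cap B_r(u)),\qquad L(u):=\operatorname{aff}\Psi(u).$$

The set $\Psi(u)$ is convex and contained in $\Phi(u)$. Its closure contains $x^*(u)$, since $\pi_{E^j}(u)=0$. So $L(u)$ is a Slater flat for $u$.

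Finitely many points of $\Psi(u)$ span $L(u)$, and they belong to $\Psi(v)$ for all $v\in T_j$ near $u$. Thus $L(v)\supset L(u)$ for these $v$. Consequently $L(\cdot)$ is locally constant on each semialgebraic set $\{u\in T_j\mid\dim L(u)=i\}$, and so takes finitely many values.

(vi) ⇒ (ii). The map $x^*$ is semialgebraic, so (PC) holds by the fourth fact. □

For semialgebraic data with rational coefficients, (v) can be decided by quantifier elimination.

### 3.4 Examples.

Neither condition in Theorem 3.1(ii) implies the other.

**EXAMPLE 3.1** Let $\bar U=[0,1]$, and minimize $(1-x_1)^2$ over $[0,1]^2$ subject to $x_2=ux_1$, written as two inequalities. The solution $x^*(u)=(1,u)$ is continuous. A Slater flat for $u$ contains $(1,u)$ and lies in the line $x_2=ux_1$, so it serves no other parameter. Hence (RS) fails.

**EXAMPLE 3.2** Let $\bar U=[0,1]$, $X=[0,2]$ and $f(x,u)=-x$. Let $T(u)=1/q$ if $u$ is a reduced fraction with denominator $q$, and $T(u)=0$ otherwise. Put $\Phi(u)=[0,1+T(u)]$, which is admissible by Remark 1.1. Then (RS) holds with the single flat $\mathbb R$. By Baire's theorem, every countable closed cover of $\bar U$ has a member containing an interval. On that interval $x^*=1+T$ is not continuous, so (PC) fails.

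## 4. Consistency and uniform feasibility.

The sample size from which Theorem 3.1(iv) provides feasibility depends on the unknown parameter. We now ask for a uniform guarantee. Assumption (SA) is not needed.

**DEFINITION 4.1** *An estimator has level $\gamma$ on $V\subset\bar U$ if*

$$\liminf_{N\to\infty}\ \inf_{v\in V}\mathbf P_v[\hat x_N\in\Phi(v)]\ge\gamma.$$

*It has level $\gamma$ near $u$ if this holds for some neighborhood $V$ of $u$ in $\bar U$.*

The ordinary robust estimator has level $1$ on $\bar U$. The question is whether consistency can be gained by accepting a lower level.

### 4.1 Two inequalities.

Let $H(u,r):=\{x\in X\mid f(x,u)<f^*(u)+\pi(u,r)\}$. These are the decisions that cost less than every point of $\Phi(B_r(u))$. For $0<s<1$, let $q_d(s)$ be the fraction of the volume of the unit ball of $\mathbb R^d$ on which the first coordinate is at least $s$. Then $q_d(s)\to1/2$ as $s\to0$.

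**LEMMA 4.1** *Let $\nu$ be a probability measure on $X$ with $\nu(\Phi(v))\ge1-\beta$ for all $v\in B_r(u)$.*

- *(i) It holds that $\nu(H(u,r))\le p\beta$.*
- *(ii) Assume convex uncertainty, and let $\bar U$ contain the full Euclidean ball of radius $r$ around $u$. Then, for $0<s<1$,*

$$\nu(H(u,sr))\le\nu\big(X\setminus\Phi(B_{sr}(u))\big)\le\beta/q_d(s).$$

PROOF. (i) Let $t<f^*(u)+\pi(u,r)$ and $H_t:=\{x\in X\mid f(x,u)\le t\}$. The compact convex sets $H_t$ and $\Phi(v)$, $v\in B_r(u)$, have empty intersection. By Helly's theorem in $\operatorname{aff}X$, some subfamily of at most $p+1$ sets has empty intersection. It must include $H_t$, because all $\Phi(v)$ contain $x_0$. So $H_t$ is covered by at most $p$ sets $X\setminus\Phi(v)$, and $\nu(H_t)\le p\beta$. Let $t$ increase to $f^*(u)+\pi(u,r)$.

(ii) The first inequality follows from the definition of $\pi$. Let $x\in X\setminus\Phi(B_{sr}(u))$. The compact convex set $V_x:=\{v\mid x\in\Phi(v)\}$ misses some $w\in B_{sr}(u)$. Hence there is a unit vector $a$ with

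$$a^\top v<a^\top w\le a^\top u+sr\quad\text{for all }v\in V_x.$$

So $x$ is infeasible for at least a fraction $q_d(s)$ of the parameters in $B_r(u)$. Average the inequality $\nu(X\setminus\Phi(v))\le\beta$ over $B_r(u)$ and apply Fubini's theorem. □

### 4.2 The best confidence level.

Let $\mathcal S_\varepsilon(u):=\{x\in X\mid\operatorname{dist}(x,\mathcal S(u))\le\varepsilon\}$. With $\nu$ ranging over the probability measures on $\mathcal S_\varepsilon(u)$, define

$$\kappa(u):=\inf_{\varepsilon>0}\ \sup_{r>0}\ \sup_\nu\ \inf_{v\in B_r(u)}\nu(\Phi(v)),\qquad\kappa^*:=\inf_{u\in\bar U}\kappa(u).\tag{4.1}$$

Thus $\kappa(u)$ is the best chance that a random, nearly optimal decision survives a small perturbation chosen with knowledge of its distribution.

**THEOREM 4.1** *Under the assumptions of Section 1.2:*

- *(i) If $\pi(u)=0$, then $\kappa(u)=1$.*
- *(ii) If $\pi(u)>0$, then $\kappa(u)\le1-1/p$.*
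- *(iii) If $\pi(u)>0$, the uncertainty is convex and $u\in\operatorname{int}\bar U$, then $\kappa(u)\le1/2$.*

PROOF. If $\pi(u)=0$, then for small $r$ the minimizer in $\pi(u,r)$ lies in $\mathcal S_\varepsilon(u)$ by (1.1). The point mass there proves (i).

If $\pi(u)>0$, choose $\varepsilon$ with $f(\cdot,u)<f^*(u)+\pi(u)$ on $\mathcal S_\varepsilon(u)$. Every $\nu$ in (4.1) then satisfies $\nu(H(u,r'))=1$ for all $r'>0$. Suppose $\nu(\Phi(v))\ge1-\beta$ on $B_r(u)$. Lemma 4.1(i) gives $\beta\ge1/p$. In case (iii), we may decrease $r$ so that Lemma 4.1(ii) applies. It gives $\beta\ge q_d(s)$ for all $s$, hence $\beta\ge1/2$. □

**THEOREM 4.2** *Under the assumptions of Sections 1.2 and 1.4:*

- *(i) If an estimator is consistent at $u$ and has level $\gamma$ near $u$, then $\gamma\le\kappa(u)$.*
- *(ii) Some consistent, possibly randomized, estimator has level $\kappa^*$ on $\bar U$.*

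*Thus $\kappa^*$ is the largest level on $\bar U$ that a consistent estimator can have.*

PROOF. (i) Given $\varepsilon,\eta>0$, fix $N$ such that $\nu_{N,u}(\mathcal S_\varepsilon(u))\ge1-\eta$ and $\nu_{N,v}(\Phi(v))\ge\gamma-\eta$ for all $v$ near $u$. By (1.2), there is $r>0$ with $\nu_{N,u}(\Phi(v))\ge\gamma-2\eta$ on $B_r(u)$. Move the mass outside $\mathcal S_\varepsilon(u)$ to a point of $\mathcal S(u)$. The resulting measure gives each of these $\Phi(v)$ mass at least $\gamma-3\eta$. Hence $\kappa(u)\ge\gamma$.

(ii) If $\kappa^*=1$, the ordinary robust estimator works by Theorem 4.1 and Proposition 2.1. Let $\kappa^*<1$, and let $Y_N$ be the compact set $\bigcup_{v\in\hat U_N}\Phi(v)$. Over the probability measures $\nu$ on $Y_N$, consider the randomized robust counterpart

$$\inf_\nu\int f(x,\hat u_N)\,d\nu(x)\quad\text{s.t.}\quad\nu(\Phi(v))\ge\kappa^*\quad\forall v\in\hat U_N.\tag{4.2}$$

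The point mass $\delta_{x_0}$ is admissible. For each value of $\hat u_N$, fix an admissible $\hat\nu_N$ within $1/N$ of the infimum, and draw $\hat x_N$ from it. Then $\mathbf P_v[\hat x_N\in\Phi(v)]\ge\kappa^*(1-N^{-2})$ for all $v$.

To prove consistency, fix $u$, $\varepsilon>0$ and $0<\eta<1$. Since $\kappa^*<1$, there is $\gamma<\kappa^*$ with $(1-\eta)\gamma+\eta\ge\kappa^*$. By (4.1), there are $r>0$ and a measure $\nu$ on $\mathcal S_\varepsilon(u)$ with $\nu(\Phi(v))\ge\gamma$ on $B_r(u)$.

Suppose that $\Omega_N(u)$ occurs and $2r_N\le r$. Move the mass of $\nu$ outside $Y_N$ to a point of $\mathcal S(u)\subset Y_N$, and call the result $\nu'$. Then $(1-\eta)\nu'+\eta\delta_{x_0}$ is admissible in (4.2). Therefore

$$\int f(x,u)\,d\hat\nu_N(x)\le(1-\eta)\max_{x\in\mathcal S_\varepsilon(u)}f(x,u)+\eta f(x_0,u)+2\omega(r_N)+1/N.$$

As $\varepsilon$ and $\eta$ are arbitrary, the left side is at most $f^*(u)+o(1)$ on $\Omega_N(u)$. On the same event, (1.1) gives $f(\cdot,u)\ge f^*(u)-o(1)$ on $Y_N$. Both error terms are deterministic. Markov's inequality now yields $f(\hat x_N,u)\to f^*(u)$ in probability. Since $\hat x_N\in Y_N$, consistency follows from (1.1). □

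**COROLLARY 4.1** *Suppose some estimator is consistent at $u$ and has level $\gamma>1-1/p$ near $u$. Then every robustified plug-in estimator whose uncertainty sets are (strongly) consistent for $u$ is (strongly) consistent at $u$. If the uncertainty is convex and $u\in\operatorname{int}\bar U$, then $\gamma>1/2$ suffices.*

PROOF. Theorems 4.2(i) and 4.1 force $\pi(u)=0$. Apply Proposition 2.1. □

### 4.3 Examples.

For $p=1$ the threshold is zero. The next examples show that the thresholds are attained in the other cases, by well-posed problems with strictly convex objectives.

**EXAMPLE 4.1** Let $p\ge2$, $\bar U=[0,1]^p$ and $X=\{(y,t)\in[-1,1]^p\times[0,1]\mid\sum_iy_i=0\}$, so that $\dim X=p$. Consider

$$\min_{(y,t)\in X}\ \|y\|^2+(1-t)^2\quad\text{s.t.}\quad g_i:=u_iy_i+u_i^2t-\sum_{k\ne i}u_k\le0,\quad i=1,\dots,p.$$

The point $x_0=(0,0)$ is always feasible, and it is a Slater point if at least two coordinates of $u$ are positive. If only $u_j$ is positive, any $(y,0)\in X$ with $y_j<0$ is a Slater point. So $\pi(u)=0$ for $u\ne0$, and $x^*$ is continuous there by Lemma 2.1.

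At $u=0$ the solution is $(0,1)$. Feasibility for $u=re_i$ requires $y_i\le-rt$. Summing over $i$ shows that $\Phi(B_r(0))=\{x_0\}$. Thus $\pi(0)=1$, and the ordinary robust estimator is inconsistent at $0$.

For $0<\varepsilon\le1/p$, put $x^j:=(\varepsilon(pe_j-\mathbf 1),1)$ for $j=1,\dots,p$. If $v\in B_\varepsilon(0)$, then

$$g_i(x^j,v)\le v_i(v_i-\varepsilon)\le0\quad(i\ne j),\qquad g_j(x^j,v)\le v_j-\sum_{k\ne j}v_k.$$

The last expression is positive for at most one $j$. So $\Phi(v)$ contains at least $p-1$ of the points $x^j$. These points tend to $x^*(0)$ as $\varepsilon\to0$, so $x^*$ is continuous at $0$ by (1.1). The uniform measure on them, together with Theorem 4.1, gives $\kappa^*=1-1/p$. By Theorem 4.2, a consistent estimator of this level exists.

The uncertainty here is convex, so Theorem 4.1(iii) needs an interior parameter. Replacing each $u_i$ by $u_i^2$ and $\bar U$ by $[-1,1]^p$ shows that it also needs convex uncertainty.

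**EXAMPLE 4.2** Let $\bar U=[-1,1]$ and consider, with affine uncertainty,

$$\min_{x\in[0,1]^3}\ x_1^2+x_2^2+(1-x_3)^2\quad\text{s.t.}\quad ux_1\le0,\quad-ux_2\le0,\quad\pm ux_3\le x_1+x_2.$$

The solution $x^*(u)=(u^-,u^+,1)/(1+u^2)$ is continuous. For $u>0$ it is a limit of points with $x_1=0$ and $x_2>ux_3$, which stay feasible near $u$. By symmetry, $\pi(u)=0$ for all $u\ne0$.

On the other hand, $\Phi(B_r(0))=\{0\}$, so $\pi(0)=1$. For $|v|\le\varepsilon\le1$, one of $(\varepsilon,0,1)$ and $(0,\varepsilon,1)$ is feasible. Hence $\kappa^*=\kappa(0)=1/2$.

### 4.4 Non-unique solutions.

Without (SA), the zero–one law gives way to a threshold.

**COROLLARY 4.2** *Without (SA), statements (iii) and (iv) of Theorem 3.1 are each equivalent to the existence of a consistent estimator with $\liminf_N\mathbf P_u[\hat x_N\in\Phi(u)]>1-1/p$ for every $u$.*

PROOF. Given such an estimator, the sets

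$$E_k:=\{u\mid\nu_{N,u}(\Phi(u))\ge1-1/p+1/k\text{ for all }N\ge k\}$$

cover $\bar U$ and are compact by (3.2). Theorems 4.2(i) and 4.1, applied with a non-empty $E_k$ in place of $\bar U$, show that it is regular. This proves (iii). Proposition 2.2 then gives (iv), which provides such an estimator. □

**EXAMPLE 4.3** Let $\bar U=[0,1]$, and let $m:[0,1]\to[0,1]$ be increasing with a dense set of jumps. Put $M(u):=[m(u-),m(u+)]$, where $m(0-):=m(0)$ and $m(1+):=m(1)$. Take $X=[0,1]^2$, $f(x,u)=-x_2$ and, using Remark 1.1,

$$\Phi(u)=\operatorname{conv}\big(([0,1]\times\{0\})\cup(M(u)\times\{1\})\big).$$

The slice of $\Phi(u)$ at height $1-t$ is $(1-t)M(u)+[0,t]$. For $0<t<1$ and all $v$ near $u$, one of the two points $((1-t)m(u\pm)+t/2,\,1-t)$ is feasible. So $\kappa^*\ge1/2$, and some consistent estimator has level $1/2$ on $\bar U$.

At an interior jump $u$, a point at height $1-t$ can be feasible on both sides of $u$ only if $(1-t)(m(u+)-m(u-))\le t$. Hence $\pi>0$ on a dense set. By Proposition 2.2(ii), Theorem 3.1(iii) fails, and by Corollary 4.2 so does (iv). Thus Theorem 3.1 needs (SA), and Corollary 4.2 is sharp for $p=2$.

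### 4.5 Finite samples.

The price of robustness also bounds the accuracy of every estimator with a feasibility guarantee, at each individual parameter.

**THEOREM 4.3** *Assume in addition that $\|Q_u^{\otimes N}-Q_v^{\otimes N}\|\le\Lambda\sqrt N\|u-v\|$ for all $u,v$.*

*(i) If $\mathbf P_v[\hat x_N\notin\Phi(v)]\le\alpha$ for all $v$, then for all $u$ and $c>0$,*

$$\mathbf P_u\big[f(\hat x_N,u)-f^*(u)<\pi(u,c/\sqrt N)\big]\le p(\alpha+\Lambda c).$$

*If the uncertainty is convex and $\bar U$ contains the Euclidean ball of radius $c/\sqrt N$ around $u$, then also, for $0<s<1$,*

$$\mathbf P_u\big[f(\hat x_N,u)-f^*(u)<\pi(u,sc/\sqrt N)\big]\le(\alpha+\Lambda c)/q_d(s).$$

*(ii) Let a $\bar U$-valued statistic $\tilde u_N$ satisfy $\mathbf P_v[\|\tilde u_N-v\|>c'/\sqrt N]\le\alpha$ for all $v$. Then, with $\mathbf P_u$-probability at least $1-\alpha$, every $x\in\mathcal S(B_{c'/\sqrt N}(\tilde u_N))$ lies in $\Phi(u)$ and satisfies*

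$$f(x,u)-f^*(u)\le\pi(u,2c'/\sqrt N)+2\omega(2c'/\sqrt N).$$

PROOF. For (i), apply Lemma 4.1 to $\nu_{N,u}$ with $r=c/\sqrt N$ and $\beta=\alpha+\Lambda c$, using (1.2). For (ii), apply Lemma 2.1 on the event $\|\tilde u_N-u\|\le c'/\sqrt N$. □

The assumptions hold with fixed $\Lambda$ and $c'$, for instance, for the mean of a standard normal shift model with convex $\bar U$. Suppose the objective does not depend on $u$ and $\alpha<1/p$, and choose $c$ with $p(\alpha+\Lambda c)<1$. Then the upper bound in (ii) meets the lower bound in (i) once the sample size is multiplied by $(2c'/c)^2$. This factor depends on none of $f$, $g$ and $u$.

## 5. Application to mean-variance portfolio optimization.

### 5.1 Portfolio setup.

Let $n\ge3$, and let $X\subset\{x\mid\mathbf 1^\top x=1\}$ be convex and compact of dimension $n-1$. Let a benchmark portfolio $b$ lie in the relative interior of $X$. The parameter is $u=(\mu,\Sigma)$, and $\bar U$ is a convex compact set of such pairs, with $\Sigma$ positive definite. We assume that $\bar U$ has non-empty interior in $\mathbb R^n\times\mathbb S^n$, where $\mathbb S^n$ denotes the symmetric matrices.

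Returns are $\mu+\Sigma^{1/2}Y$, where $Y$ has a fixed density with mean zero and identity covariance. This covers elliptical returns with a fixed generator, a density and finite second moments. The assumptions of Section 1.4 hold because $u$ is determined by the first two moments and invertible affine changes of variables act continuously on $L^1$.

For $0<\lambda<1$ we use the objective of [20],

$$f(x,u)=(1-\lambda)\sqrt{x^\top\Sigma x}-\lambda\,\mu^\top x.$$

It is strictly convex on $X$, so (SA) holds. We impose one of three constraints, which compare variance, return or beta with the benchmark (cf. Roll [14] and Jorion [12]):

$$\text{(V)}\ \ x^\top\Sigma x\le b^\top\Sigma b,\qquad\text{(R)}\ \ \mu^\top x\ge\mu^\top b,\qquad\text{(B)}\ \ x^\top\Sigma b=b^\top\Sigma b.$$

Each is affine in $u$ and is always satisfied by $x_0=b$.

### 5.2 Consistency of feasible portfolio estimators.

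**THEOREM 5.1** *Let the assumptions of Section 5.1 hold.*

- *(i) Under (V), the ordinary robust estimator is strongly consistent.*
- *(ii) Under (R), some robustified plug-in estimator with convex uncertainty sets is strongly consistent and almost surely eventually feasible. However, let $u\in\operatorname{int}\bar U$ have equal expected returns and $x^*(u)\ne b$. Then no estimator that is consistent at $u$ has positive level near $u$. Moreover, for each $N$, if $\mathbf P_v[\hat x_N\notin\Phi(v)]\le\alpha$ for all $v$ near $u$, then $\mathbf P_u[\hat x_N=b]\ge1-2\alpha$.*
- *(iii) Under (B), every consistent estimator satisfies $\mathbf P_u[\hat x_N\in\Phi(u)]\to0$ for Lebesgue-almost every $u\in\bar U$.*

PROOF. (i) Either $(P_u)$ has a Slater point, or $b$ is the unique minimum variance portfolio and $\Phi(u)=\{b\}$. In both cases $\pi(u)=0$.

(ii) On the compact set $E:=\{u\mid\mu\in\mathbb R\mathbf 1\}$ we have $\Phi(u)=X$, so $E$ is regular. Outside $E$ there is a Slater point, so every compact subset of $\bar U\setminus E$ is regular. Theorem 3.1 gives the first claim.

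Now let $u=(\mu,\Sigma)\in E\cap\operatorname{int}\bar U$ and $z:=x^*(u)-b\ne0$. For $\varepsilon<\|z\|$, all $x\in\mathcal S_\varepsilon(u)$ satisfy $z^\top(x-b)>0$. They are therefore infeasible at $(\mu-tz,\Sigma)$ for every small $t>0$. Hence $\kappa(u)=0$, and Theorem 4.2(i) gives the second claim.

Likewise, every $x\ne b$ is infeasible at $(\mu-t(x-b),\Sigma)$. So $\Phi(B_r(u))=\{b\}$ for all $r>0$. For small $r$, Lemma 4.1(ii) and (1.2) yield

$$q_d(s)\,\mathbf P_u[\hat x_N\ne b]\le\alpha+N\sup_{v\in B_r(u)}\|Q_u-Q_v\|.$$

Let $r\to0$ and $s\to0$.

(iii) If the probability does not tend to zero at $u$, then (3.1) holds. By Proposition 3.1, it suffices to show that a fixed flat $L$ is a Slater flat only for a null set of parameters. For such parameters, $(x-b)^\top\Sigma b=0$ on all of $L$. If $L$ contains some $x\ne b$, this confines $\Sigma$ to a hyperplane of $\mathbb S^n$. If $L=\{b\}$, then $x^*(u)=b$, and the first-order condition gives $\mu\in\operatorname{span}\{\mathbf 1,\Sigma b\}$. As $n\ge3$, this again defines a null set. □

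## 6. Conclusion and outlook.

In the framework of this paper, inconsistency of the ordinary robust estimator is shared by every estimator with a sufficiently high uniform confidence level. If pointwise guarantees are enough and solutions are unique, robust counterparts over trimmed confidence sets succeed whenever any method does. Conditions (RS) and (PC) then take the place of the Slater condition, and they are necessary as well as sufficient.

Two questions remain open:

- Which values in $[0,1-1/p]$ can the best level $\kappa^*$ take in dimension $p$?
- For which classes of conic programs can the trimmed sets (2.1) and their robust counterparts be computed in polynomial time?

## References

[1] N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1:189–200, 1992.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

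[3] A. Ben-Tal and A. Nemirovski. Robust convex optimization. *Mathematics of Operations Research*, 23(4):769–805, 1998.

[4] A. Bennouna and B. P. G. Van Parys. Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[6] P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[7] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[8] T. C. Y. Chan and P. A. Mar. Stability and continuity in robust optimization. *SIAM Journal on Optimization*, 27(2):817–841, 2017.

[9] V. Chernozhukov, H. Hong, and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75(5):1243–1284, 2007.

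[10] T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1:862–871, 1973.

[11] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[12] P. Jorion. Portfolio optimization with tracking-error constraints. *Financial Analysts Journal*, 59(5):70–82, 2003.

[13] V. L. Levin. Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. *Mathematics of the USSR-Sbornik*, 8:235–247, 1969.

[14] R. Roll. A mean/variance analysis of tracking error. *Journal of Portfolio Management*, 18(4):13–22, 1992.

[15] L. Sun. Empirical welfare maximization with constraints. arXiv:2103.15298.

[16] T. Sutter, B. P. G. Van Parys, and D. Kuhn. A Pareto dominance principle for data-driven optimization. arXiv:2010.06606.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge, 1998.

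[18] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 67(6):3387–3402, 2021.

[19] A. Voronin. The linear programming approach to partially identified models. arXiv:2503.14940.

[20] R. Werner. Consistency of robust optimization with application to portfolio optimization. Optimization Online, 2010.

[21] R. Werner. Costs and benefits of robust optimization. Optimization Online, 2010.
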